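# Drayage with few large trucks: a randomized fixed-parameter algorithm for one-way service and hardness for two-way service

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a drayage problem in which identical one-container trucks are joined by special trucks with arbitrary capacities and individual costs. Let $A$ and $B$ be the total numbers of import and export loads that the special trucks can carry. For $n$ importers and $m$ exporters, we give a randomized algorithm that finds an optimal plan with $2^{O(A+B)}\min\{(m+1)^B,(n+1)^A\}\,(n+m)^{O(1)}$ arithmetic operations, for arbitrary rational costs and integer demands. Hence the problem is randomized fixed-parameter tractable in $A+B$ when the special trucks serve only importers or only exporters. The main tool is a cost-scaling method for low-rank arrays of polynomials, which avoids the pseudo-polynomial dependence on costs of earlier algebraic techniques. It also yields a randomized fixed-parameter algorithm for minimum-cost assignment with $k$ couples and binary-encoded costs. Finally, when $k$ identical two-container trucks serve both importers and exporters, the problem is W[1]-hard in $k$, even with unit demands and metric costs. Under the Exponential Time Hypothesis, the exponent $\min\{A,B\}$ is optimal up to a logarithmic factor.

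Keywords: Logistics, Drayage, Network Flows, Parameterized Complexity, Cost Scaling

## 1. Introduction

Many integer programs are network flow problems except for a few decisions. When these decisions are fixed, the remaining variables can be computed by linear programming, which is the usual reason for applying a decomposition method. If there are $k$ such decisions, enumeration takes polynomial time for every fixed $k$, but the degree of the polynomial grows with $k$. The problem is *fixed-parameter tractable* if it can be solved in time $F(k)$ times a polynomial whose degree does not depend on $k$ [1].

This paper examines this question for *drayage*, the transport of containers by truck between a port and its customers. Lai et al. [2] modeled the distribution of import and export loads by trucks that carry one or two containers and stay with them during service. Di Francesco et al. [3] proved that, for identical one-container trucks, the problem has a totally unimodular formulation and reduces to a circulation problem. They reported that more than 90% of the trucks in real instances carry one container, and proposed to exploit this through Benders' decomposition, with the circulation as subproblem. This raises the question of whether a small number of other trucks makes the mixed-fleet problem tractable.

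We show that the answer depends on the direction of service. If the special trucks serve only importers, or only exporters, and have total capacity $A$, a randomized algorithm solves the problem with $2^{O(A)}$ times a strongly polynomial number of operations. Their costs may differ from truck to truck, and no metric assumption is needed. If $k$ two-container trucks serve both kinds of customers, the problem is W[1]-hard in $k$. In that case no exact method, whether based on decomposition or not, runs in fixed-parameter time unless FPT = W[1]. The two results reflect an observation of Shapley [4]: in an assignment problem, nodes on the same side are substitutes, whereas nodes on opposite sides are complements.

The closest earlier algorithms are algebraic. Marx and Schlotter [5] gave a randomized fixed-parameter algorithm for maximum matching with couples, which is an unweighted relative of our one-way problem. Representative families in linear matroids [6, 7] allow arbitrary costs on the special choices, provided that the remaining assignment only has to be feasible. Costs on that assignment turn the matroid into a valuated matroid [8]. They can be encoded as exponents of an indeterminate in determinantal sieving [9], or handled by the algebraic representative families for valuated matroids of [10]. Both approaches take time polynomial in the numerical value of the costs, and hence exponential in their encoding length. Lassota and Ligthart [11] proved that matching problems with few additional *variables* are fixed-parameter tractable. Their result does not apply here, because each special truck chooses among many routes. To our knowledge, no fixed-parameter algorithm was known for the one-way problem, or for assignment with couples, with arbitrary costs on the underlying assignment.

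Our algorithm reveals the costs one bit at a time. It keeps a small set of partial plans that spans all partial plans, in an algebraic sense, near the current optimum. Cost scaling with truncated power series was used by Hirai and Ikeda [12] for a single noncommutative determinant. Propagating bases of prefixes is due to Raz and Shpilka [13], and alternating sweeps over prefixes and suffixes come from tensor-train cross approximation [14]. We evaluate determinants by means of assignment duals, as in Murota [15]. The new step is to show that spanning sets for one cost scale remain accurate enough to compute spanning sets for the next, with no growth in their size or in the working precision.

In Section 2, we formulate the problem and reduce it to the choice of a path coupled with an assignment. In Section 3, we present the scaling method in a general form. In Section 4, we apply it to drayage and to assignment with couples. In Section 5, we prove the lower bounds and show that total unimodularity alone would not suffice.

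## 2. A formulation for fleets with standard and special trucks

We consider a port $p$, a set $I$ of $n\ge1$ importers and a set $E$ of $m\ge1$ exporters. Each customer $u$ has an integer demand of $d_u\ge0$ container loads. Let $U=I\cup\{p\}$ and $V=E\cup\{p\}$.

There are $q$ *standard* trucks, as in [3]. Each of them is described by a pair $(u,v)\in U\times V$ with cost $f_{uv}$. The pairs $(i,l)$, $(i,p)$ and $(p,l)$ represent the routes $p\to i\to l\to p$, $p\to i\to p$ and $p\to l\to p$. The pair $(p,p)$ represents an idle truck, and $f_{pp}=0$.

There are also $k$ *special* trucks. Truck $\kappa$ has import capacity $a_\kappa$ and export capacity $b_\kappa$, with $a_\kappa+b_\kappa\ge1$. Its set of routes $\Omega_\kappa$ consists of the sequences

$$(p,i_1,\dots,i_\alpha,l_1,\dots,l_\beta,p),\qquad 0\le\alpha\le a_\kappa,\quad 0\le\beta\le b_\kappa,$$

where $i_1,\dots,i_\alpha\in I$ and $l_1,\dots,l_\beta\in E$. A customer is listed once for each load served, so repetitions are allowed. The cost $c^\kappa(r)$ of a route $r$ is the sum of the arc costs $c^\kappa_{uv}$ over consecutive stops, plus a handling cost that may depend on $\kappa$, $\alpha$, $\beta$ and the first stop. All costs are arbitrary rational numbers and are given explicitly. A two-container truck serving both kinds of customers has $a_\kappa=b_\kappa=2$. We put

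$$A=\sum_{\kappa}a_\kappa,\qquad B=\sum_\kappa b_\kappa.$$

Let $\delta_u(r)$ be the number of occurrences of customer $u$ in $r$, and let $t_{uv}$ be the number of standard trucks assigned to $(u,v)$. The problem is:

$$\min\ \sum_{\kappa}c^\kappa(r_\kappa)+\sum_{u\in U,\,v\in V}f_{uv}t_{uv}\tag{1}$$

$$\sum_{v\in V}t_{iv}+\sum_\kappa\delta_i(r_\kappa)=d_i\qquad i\in I\tag{2}$$

$$\sum_{u\in U}t_{ul}+\sum_\kappa\delta_l(r_\kappa)=d_l\qquad l\in E\tag{3}$$

$$\sum_{u\in U,\,v\in V}t_{uv}=q\tag{4}$$

$$t\in\mathbb Z_+^{U\times V},\qquad r_\kappa\in\Omega_\kappa\quad \kappa=1,\dots,k.\tag{5}$$

Constraints (2) and (3) impose the demands, and (4) accounts for the standard fleet. For $k=0$ this is the third formulation of [3], with $t_{pp}$ as a slack variable.

We now introduce an auxiliary problem, in which $U$ and $V$ may be any finite sets. Its data are:

- supplies $\sigma\in\mathbb Z_+^U$, demands $\tau\in\mathbb Z_+^V$ and costs $f\in\mathbb Q^{U\times V}$, where $\sum_u\sigma_u-\sum_v\tau_v=A\ge1$;
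- a directed multigraph $H$ with layers $0,\dots,A$, whose first and last layers are single nodes and whose arcs go from one layer to the next;
- a cost $g_e\in\mathbb Q$ and a label $u(e)\in U$ for each arc $e$ of $H$.

By a *path* we mean a path from layer $0$ to layer $A$. For a path $\pi$, let $g(\pi)$ be its cost, and let $\delta_u(\pi)$ be the number of its arcs with label $u$. Let $\varphi(\rho)$ be the optimal value of the transportation problem with supplies $\rho$, demands $\tau$ and costs $f$, with $\varphi(\rho)=+\infty$ if $\rho\not\ge0$. The auxiliary problem is

$$\min_\pi\ g(\pi)+\varphi\big(\sigma-\delta(\pi)\big).\tag{6}$$

**Proposition 1.** *Let $A\ge1$, and fix the sequence of export visits of every special truck. Then either (1)–(5) is found to be infeasible, or it reduces to an instance of (6) with $|U|=n+1$, $|V|=m+1$ and a graph $H$ of size polynomial in $n$ and $A$.*

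*Proof.* Let $\tau_l$ be the demand of exporter $l$ that remains after the fixed visits, and let $\sigma_i=d_i$ for $i\in I$. Set

$$\sigma_p=q+A-\sum_{i\in I}d_i,\qquad \tau_p=q-\sum_{l\in E}\tau_l.$$

If any of these numbers is negative, the problem is infeasible. Otherwise the supplies sum to $q+A$ and the demands sum to $q$.

A truck with $a_\kappa=0$ contributes a constant. For every other truck we build a block of $a_\kappa$ consecutive layers of arcs. A node of the block records its layer, the number of import visits made so far, and the first and last of these visits. An arc either adds a visit to an importer $i$, with label $i$ and the cost of driving to $i$, or leaves the record unchanged, with label $p$ and cost zero. Each arc entering the last layer is also charged the handling cost and the cost of completing the route through the fixed export visits. We merge the nodes of that layer into one node, and obtain $H$ by placing the blocks in series.

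Paths of $H$ represent exactly the choices of import visits, with the correct costs. If a path makes $\alpha$ visits in total, it has $A-\alpha$ arcs labeled $p$. The remaining supply at $p$ is then $q-(\sum_i d_i-\alpha)$, which is the number of standard trucks that must visit no importer. Hence the transportation constraints in (6) are equivalent to (2)–(4). $\square$

A standard proximity argument removes the large supplies and demands.

**Proposition 2.** *Problem (6) reduces in strongly polynomial time to an instance with the same $A$ in which all supplies and demands equal one. The new instance has at most $A|U||V|$ demand nodes, and its size is polynomial in $A$, $|U|$, $|V|$ and the size of $H$.*

*Proof.* Choose an integer vector $\delta^0$ with $0\le\delta^0\le\sigma$ and sum $A$. Compute an optimal integer solution $t^0$ for the supplies $\sigma-\delta^0$, in strongly polynomial time [16]. Put $\underline t_{uv}=\max\{t^0_{uv}-A,0\}$.

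Let $\delta$ be another such vector, and let $t$ be an optimal integer solution for $\sigma-\delta$. Decompose $t-t^0$ conformally into unit flows on simple cycles and on $\frac12\|\delta-\delta^0\|_1\le A$ simple paths. Each cycle can be added to $t^0$ and subtracted from $t$ without losing feasibility, so its cost is zero. After subtracting all cycles, $t$ is still optimal and differs from $t^0$ by at most $A$ in each entry. Thus $t\ge\underline t$.

We may therefore fix the flow $\underline t$ for all paths $\pi$ at once, subtracting it from the supplies and demands. The remaining demands sum to $\sum_{u,v}\min\{t^0_{uv},A\}\le A|U||V|$, and the remaining supplies exceed this sum by $A$. Replace each element of $U$ and $V$ by one copy for each remaining unit. Replace each arc of $H$ by parallel arcs, one for each copy of its label. The resulting instance is equivalent to the original one, up to the constant cost of $\underline t$. $\square$

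## 3. A scaling algorithm for low-rank arrays of polynomials

Let $Z$ be a finite nonempty set and let $A,D,R\ge1$. Suppose that each sequence $z=(z_1,\dots,z_A)\in Z^A$ is associated with a polynomial $Q(z)\in\mathrm{GF}(2)[x_1,\dots,x_M]$ of total degree at most $D$.

For $w\in\mathbb Z_+^M$, the *weight* of a monomial $x^\gamma$ is $w^\top\gamma$. For a polynomial $P$, let $\operatorname{ord}_wP$ be the least weight of its monomials, with $\operatorname{ord}_w0=+\infty$. We want to minimize $\operatorname{ord}_wQ(z)$ over $z$.

We assume that two subroutines are available for every finite field $\mathbb F$ of characteristic two and every $\xi\in\mathbb F^M$.

- **Factorization.** It returns matrices $T_j(e)$ over $\mathbb F$, for $1\le j\le A$ and $e\in Z$, with at most $R$ rows and $R$ columns, such that
$$Q(z)(\xi)=T_1(z_1)T_2(z_2)\cdots T_A(z_A)\qquad z\in Z^A.\tag{7}$$
The dimensions of $T_j(e)$ depend only on $j$. The matrices $T_1(e)$ have one row, and the matrices $T_A(e)$ have one column.
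- **Evaluation.** Given $z$, any $w\in\mathbb Z_+^M$ and an integer $h$ in unary, it returns $o=\operatorname{ord}_wQ(z)$. If $o$ is finite, it also returns the coefficients of $\varepsilon^o,\dots,\varepsilon^{o+h-1}$ in $Q(z)(\xi_1\varepsilon^{w_1},\dots,\xi_M\varepsilon^{w_M})$.

The factorization involves no weights, and the evaluation concerns only one sequence at a time.

Let $\mathcal O=\mathbb F[[\varepsilon]]$, and let $\operatorname{ord}$ denote the least exponent in a power series. A set of columns of a matrix over $\mathcal O$ *spans modulo $\varepsilon^\theta$* if every column is congruent modulo $\varepsilon^\theta$ to a combination of them with coefficients in $\mathcal O$. We use the same term for rows.

**Lemma 1.** *Given a matrix over $\mathcal O$ with $b$ columns, known modulo $\varepsilon^h$, one can select at most $b$ rows that span modulo $\varepsilon^h$. The number of field operations is polynomial in $h$ and in the dimensions.*

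*Proof.* Work modulo $\varepsilon^h$ and process the columns in turn. If the current column is nonzero in some unselected row, select an unselected row whose entry has least order. This entry divides the entries of the other unselected rows in that column, so we can clear them by subtracting multiples of the selected row. Columns cleared earlier stay zero. At the end all unselected rows are zero. Each row has been changed only by adding an $\mathcal O$-combination of the original selected rows, which proves the claim. $\square$

The next lemma controls the passage from one scale to the next.

**Lemma 2.** *Let $W$ and $W'$ be matrices over $\mathcal O$ with the same row and column indices. Suppose that corresponding minors $\Delta$ and $\Delta'$ of every size $r\le R+1$ satisfy*

$$2\operatorname{ord}\Delta\ \le\ \operatorname{ord}\Delta'\ \le\ 2\operatorname{ord}\Delta+rD.\tag{8}$$

*Let $J$ be a set of at most $R$ columns that spans in $W$ modulo $\varepsilon^\theta$. Then, for every column $c$ of $W'$, the vector $\varepsilon^{RD}c$ is congruent modulo $\varepsilon^{2\theta}$ to an $\mathcal O$-combination of the columns $J$ of $W'$.*

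*Proof.* We may delete all columns except $c$ and those in $J$. Then (8) holds for all minors.

For a matrix $X$ over $\mathcal O$, let $N_\theta(X)$ be the module generated by its columns modulo $\varepsilon^\theta$, and let $\lambda_\theta(X)$ be the dimension of this module over $\mathbb F$. Let $\varepsilon^{e_1},\varepsilon^{e_2},\dots$ be the nonzero diagonal entries of the Smith normal form of $X$, with $e_1\le e_2\le\cdots$. The least order of an $r\times r$ minor is $e_1+\dots+e_r$. Hence

$$\lambda_\theta(X)=\sum_i\max\{\theta-e_i,0\}=\max_\Delta\ \big(\theta\cdot\operatorname{size}(\Delta)-\operatorname{ord}\Delta\big),\tag{9}$$

where $\Delta$ ranges over all minors, including the empty minor with value one.

Let the subscript $J$ denote restriction to the columns in $J$. By hypothesis, $\lambda_\theta(W)=\lambda_\theta(W_J)$. The minors of $W_J$ have size at most $R$, so (8) and (9) give

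$$\lambda_{2\theta}(W')\le2\lambda_\theta(W)=2\lambda_\theta(W_J)\le\lambda_{2\theta}(W'_J)+RD.$$

Thus $N_{2\theta}(W')/N_{2\theta}(W'_J)$ has dimension at most $RD$ over $\mathbb F$. Multiplication by $\varepsilon$ is a nilpotent linear map on this space, so multiplication by $\varepsilon^{RD}$ is zero. $\square$

**Theorem 1.** *Suppose that the two subroutines are available and that some $Q(z)$ is nonzero. Given $w\in\mathbb Z_+^M$, a randomized algorithm finds a sequence $z$ minimizing $\operatorname{ord}_wQ(z)$ with probability at least $3/4$. Its running time, the number of its subroutine calls and the size of their arguments are always polynomial in $A$, $|Z|$, $R$, $D$, $M$ and $\log(2+\|w\|_\infty)$.*

*Proof.* Let $N$ be the least nonnegative integer with $2^N>\|w\|_\infty$. Put $w^s=\lfloor w/2^{N-s}\rfloor$ for $s=0,\dots,N$. Then $w^0=0$, $w^N=w$ and $w^{s+1}-2w^s\in\{0,1\}^M$. Therefore every polynomial $P$ of total degree at most $rD$ satisfies

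$$2\operatorname{ord}_{w^s}P\ \le\ \operatorname{ord}_{w^{s+1}}P\ \le\ 2\operatorname{ord}_{w^s}P+rD.\tag{10}$$

Define

$$o_s=\min_z\operatorname{ord}_{w^s}Q(z),\qquad L=(R+1)D,\qquad\theta_s=o_s+L.$$

By (10), $2o_s\le o_{s+1}\le2o_s+D$. Consequently,

$$2\theta_s-RD=2o_s+D+L\ \ge\ \theta_{s+1}.\tag{11}$$

For $j=0,\dots,A$, let $\Phi_j$ be the matrix whose rows are the prefixes $\alpha\in Z^j$, whose columns are the suffixes $\beta\in Z^{A-j}$, and whose entries are $Q(\alpha\beta)$. These matrices are used only in the analysis.

*Choice of the point.* For $\xi\in\mathbb F^M$, let $\Phi_j^s$ be obtained from $\Phi_j$ by substituting $x_i=\xi_i\varepsilon^{w^s_i}$. Call $\xi$ *good* if, for all $s$ and $j$, every nonzero minor $P$ of $\Phi_j$ of size at most $R+1$ has order exactly $\operatorname{ord}_{w^s}P$ after this substitution.

For given $s$ and $P$, the condition fails only if $\xi$ is a zero of the sum of the least-weight terms of $P$. This sum is a nonzero polynomial of degree at most $(R+1)D$. Each $\Phi_j$ has at most $(R+1)|Z|^{A(R+1)}$ nonempty minors of the relevant sizes. Take the smallest field of characteristic two with

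$$|\mathbb F|\ge4(N+1)(A+1)(R+1)^2D\,|Z|^{A(R+1)}.$$

Its elements have polynomial length, and it can be constructed in polynomial time [17]. By the Schwartz–Zippel lemma [18] and a union bound, a uniformly random $\xi$ is good with probability at least $3/4$.

Assume from now on that $\xi$ is good. Then the least order of an entry of $\Phi_j^s$ is $o_s$. Moreover, by (10), the matrices $\Phi_j^s$ and $\Phi_j^{s+1}$ satisfy (8).

*Invariant.* After stage $s$ we know $o_s$, a sequence attaining it, and one of the following:

- (a) sets $\mathcal S_j$ of at most $R$ suffixes, for $j=1,\dots,A$, that span the columns of $\Phi_j^s$ modulo $\varepsilon^{\theta_s}$;
- (b) sets $\mathcal P_j$ of at most $R$ prefixes, for $j=0,\dots,A-1$, that span the rows of $\Phi_j^s$ modulo $\varepsilon^{\theta_s}$.

*Stage zero.* Here the entries belong to $\mathbb F$ and $o_0=0$. Compute the factorization (7), and let $\mathcal S_A$ consist of the empty sequence. For $j=A,\dots,1$, choose $\mathcal S_{j-1}\subseteq Z\times\mathcal S_j$ so that its vectors $T_j(z_j)\cdots T_A(z_A)$ form a basis of the space generated by the vectors of $Z\times\mathcal S_j$.

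By induction, these vectors span the vectors of all suffixes of the same length. There are at most $R$ of them, and (7) gives (a). The set $\mathcal S_0$ contains a sequence $z$ with $Q(z)(\xi)\ne0$, which attains $o_0$.

*From stage $s$ to stage $s+1$.* Reversing all sequences interchanges (a) and (b). It therefore suffices to obtain (b) at stage $s+1$ from (a) at stage $s$.

Let $\mathcal P_0$ consist of the empty sequence. For $j=1,\dots,A$, consider the submatrix of $\Phi_j^{s+1}$ with rows $\mathcal P_{j-1}\times Z$ and columns $\mathcal S_j$. All its entries are divisible by $\varepsilon^{2o_s}$. We compute them modulo $\varepsilon^{2\theta_s}$, which requires at most $2L$ coefficients from each call to the evaluation subroutine. We divide by $\varepsilon^{2o_s}$ and apply Lemma 1 with $h=2L$. This gives a set $\mathcal P_j\subseteq\mathcal P_{j-1}\times Z$ that spans the rows of the submatrix modulo $\varepsilon^{2\theta_s}$, with $|\mathcal P_j|\le|\mathcal S_j|\le R$.

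We prove by induction on $j$ that $\mathcal P_j$ spans the rows of the whole matrix $\Phi_j^{s+1}$ modulo $\varepsilon^{\theta_{s+1}}$. This is clear for $j=0$.

First let $\alpha\in\mathcal P_{j-1}\times Z$. By construction there are coefficients $\mu_\eta\in\mathcal O$ such that the linear form

$$\ell(c)=c_\alpha-\sum_{\eta\in\mathcal P_j}\mu_\eta c_\eta$$

vanishes modulo $\varepsilon^{2\theta_s}$ on the columns $\mathcal S_j$ of $\Phi_j^{s+1}$. Apply Lemma 2 with $W=\Phi_j^s$, $W'=\Phi_j^{s+1}$ and $J=\mathcal S_j$. It shows that $\varepsilon^{RD}\ell(c)\equiv0\pmod{\varepsilon^{2\theta_s}}$ for *every* column $c$ of $\Phi_j^{s+1}$. By (11), $\ell(c)\equiv0\pmod{\varepsilon^{\theta_{s+1}}}$. Hence $\mathcal P_j$ spans all the rows indexed by $\mathcal P_{j-1}\times Z$, modulo $\varepsilon^{\theta_{s+1}}$.

Now take any prefix $\alpha'e$, with $\alpha'\in Z^{j-1}$ and $e\in Z$. By induction, row $\alpha'$ of $\Phi_{j-1}^{s+1}$ is congruent modulo $\varepsilon^{\theta_{s+1}}$ to an $\mathcal O$-combination of the rows $\mathcal P_{j-1}$. Restrict this congruence to the suffixes beginning with $e$. It then expresses row $\alpha'e$ of $\Phi_j^{s+1}$ through the rows $\mathcal P_{j-1}\times\{e\}$. Together with the previous paragraph, this completes the induction and proves (b).

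The matrix $\Phi_A^{s+1}$ has one column, so $|\mathcal P_A|\le1$. Since $\mathcal P_A$ spans modulo $\varepsilon^{\theta_{s+1}}$ and $\theta_{s+1}>o_{s+1}$, it consists of a sequence whose entry has order $o_{s+1}$. This restores the invariant. After stage $N$ we return this sequence.

*Running time.* Each of the $N$ stages evaluates at most $AR^2|Z|$ entries and applies Lemma 1 a total of $A$ times, always with precision $2L$. If $\xi$ is not good, we stop without an answer as soon as a selected set is empty or a required divisibility fails. Hence the bound holds for every $\xi$. $\square$

## 4. An algorithm for fleets with few special trucks

We count arithmetic operations and comparisons on numbers whose length is polynomial in the input length. To make this count independent of the costs, we use a result of Frank and Tardos [19].

**Theorem 2 ([19]).** *Given $\omega\in\mathbb Q^M$ and a positive integer $K$, one can compute, with a number of arithmetic operations polynomial in $M$ and $\log K$, a vector $w\in\mathbb Z^M$ such that $\|w\|_\infty\le2^{4M^3}K^{M(M+2)}$ and $\operatorname{sign}(w^\top\gamma)=\operatorname{sign}(\omega^\top\gamma)$ for every integer vector $\gamma$ with $\|\gamma\|_1\le K-1$.*

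**Theorem 3.** *There is a randomized algorithm for problem (6) whose number of operations is $2^{O(A)}$ times a polynomial in $|U|$, $|V|$ and the size of $H$. It never returns an infeasible solution. If the instance is feasible, it returns an optimal solution with probability at least $3/4$.*

*Proof.* By Proposition 2, we may assume that all supplies and demands are one. Write $|V|=\nu$ and $|U|=\nu+A$. A feasible solution consists of a path with distinct labels and a perfect matching between $V$ and the other elements of $U$.

Let $Z$ be the arc set of $H$. Introduce a variable $x_e$ for each $e\in Z$, and a $\nu\times(\nu+A)$ matrix $X=(x_{vu})$ of further variables. For $S\subseteq U$, let $X_S$ be the submatrix with columns $S$. If $z\in Z^A$ is a path whose labels form a set $S$ of $A$ distinct elements, put

$$Q(z)=x_{z_1}\cdots x_{z_A}\det X_{U\setminus S}.\tag{12}$$

Otherwise put $Q(z)=0$. The monomials of $Q(z)$ correspond bijectively to the feasible solutions with path $z$, and they all have degree $D=\nu+A$.

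Give $x_e$ the cost $g_e$ and $x_{vu}$ the cost $f_{uv}$. Apply Theorem 2 to these costs with $K=2D+1$, and add a common integer to all entries to make them nonnegative. Neither operation changes the comparison between two feasible solutions. The resulting vector $w$ has length polynomial in $D$ and in the number of variables. A sequence minimizing $\operatorname{ord}_wQ(z)$ is therefore an optimal path. It remains to supply the two subroutines.

*Factorization.* Substitute $\xi$ for the variables. If $X(\xi)$ has rank less than $\nu$, all values are zero and we use zero matrices. Otherwise let the rows of an $A\times(\nu+A)$ matrix $Y$ be a basis of the kernel of $X(\xi)$. In characteristic two, after multiplying one row of $Y$ by a nonzero scalar, we have

$$\det Y_S=\det X(\xi)_{U\setminus S}\qquad S\subseteq U,\ |S|=A.\tag{13}$$

Indeed, row operations and a permutation of the columns bring $X(\xi)$ to the form $(\mathrm{Id}\mid C)$. Its kernel is then spanned by the rows of $(C^\top\mid\mathrm{Id})$, and complementary maximal minors of these two matrices agree.

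Let the *states* of layer $j$ be the pairs $(y,\Gamma)$, where $y$ is a node of layer $j$ of $H$ and $\Gamma$ is a $j$-element subset of $\{1,\dots,A\}$. Index the rows of $T_j(e)$ by the states of layer $j-1$ and its columns by those of layer $j$. If $e$ goes from a node $y$ of layer $j-1$ to a node $y'$, put

$$T_j(e)\big[(y,\Gamma),(y',\Gamma\cup\{r\})\big]=\xi_e\,Y_{r,u(e)}\qquad r\notin\Gamma.$$

All other entries are zero.

The product $T_1(z_1)\cdots T_A(z_A)$ is zero unless $z$ is a path. For a path, it equals $\xi_{z_1}\cdots\xi_{z_A}$ times the permanent of the matrix with columns $Y_{u(z_1)},\dots,Y_{u(z_A)}$. In characteristic two this permanent is the determinant. It vanishes if a label is repeated, and otherwise it is given by (13). Thus (7) holds, with $R$ equal to $2^A$ times the number of nodes of $H$.

*Evaluation.* Suppose that $Q(z)\ne0$, and let $w$ be any nonnegative integer weight vector. Solve the assignment problem between $V$ and $U\setminus S$ with weights $w_{vu}$. This gives its optimal value $o'$ and integer dual values $\psi_v,\psi_u$ with sum $o'$, such that $\bar w_{vu}=w_{vu}-\psi_v-\psi_u\ge0$. Then

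$$\operatorname{ord}_wQ(z)=o'+\sum_jw_{z_j},\qquad \det\big(\xi_{vu}\varepsilon^{w_{vu}}\big)=\varepsilon^{o'}\det\big(\xi_{vu}\varepsilon^{\bar w_{vu}}\big),$$

where both determinants are taken over $V\times(U\setminus S)$. The last determinant can be computed modulo $\varepsilon^h$ in polynomial time by a division-free algorithm [20]. This gives the required coefficients.

We now apply Theorem 1. Its running time is polynomial in $R$, which gives the stated bound. We check that the returned sequence is a path with distinct labels, and complete it by an optimal assignment for the original costs. If the check fails, we return nothing. $\square$

**Theorem 4.** *There is a randomized algorithm for the drayage problem (1)–(5) that performs*

$$2^{O(A+B)}\,\min\{(m+1)^B,(n+1)^A\}\,(n+m)^{O(1)}$$

*operations, regardless of the costs, the demands and the number of standard trucks. It never returns an infeasible plan. If the instance is feasible, it returns an optimal plan with probability at least $3/4$. In particular, if $B=0$, it performs $2^{O(A)}(n+m)^{O(1)}$ operations.*

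*Proof.* There are at most $(m+1)^B$ choices for the export visits of the special trucks. For each choice we apply Proposition 1 and Theorem 3, or solve a transportation problem if $A=0$. We return the cheapest plan found. It is optimal whenever the call for an optimal choice of export visits succeeds.

Reversing all routes interchanges importers and exporters. The resulting instance has the same form, except that its handling costs depend on the last stop, which the graph of Proposition 1 also records. This gives the bound with $(n+1)^A$. We run the version with the smaller bound. $\square$

Independent repetitions reduce the failure probability exponentially. For trucks of bounded capacity that serve only importers, Theorem 4 gives polynomial time with up to $O(\log(n+m))$ such trucks, each having its own costs.

Theorem 3 also applies outside drayage. For $a=2$, the following statement is a minimum-cost version of the problem of matching with couples in [5].

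**Corollary 1.** *Consider a set of positions with integer capacities. Each ordinary agent must take one position, at an arbitrary rational cost, and some agent–position pairs may be forbidden. Each of $k\ge1$ further agents must take one bundle from an explicit list. A bundle is a multiset of at most $a\ge1$ positions and has an arbitrary rational cost. If a feasible assignment exists, one of minimum cost can be found with probability at least $3/4$. The number of operations is $2^{O(ak)}$ times a polynomial in the numbers of agents, positions and listed bundles.*

*Proof.* Put $A=ak$. Let $U$ consist of the positions, with their capacities as supplies, and a blank position with supply $A$. Let $V$ consist of the ordinary agents, with unit demands, and a dummy agent. The demand of the dummy is the total capacity of the original positions minus the number of ordinary agents. It may take any position at cost zero.

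Forbid the blank position to ordinary agents. Give every forbidden pair a cost larger than twice the sum of the absolute values of all input costs. Pad each bundle with blanks to size $a$, and represent it by a chain of $a$ labeled arcs with the same total cost. Place the chains of each agent in parallel, and the $k$ agents in series. This is an instance of (6), and Theorem 3 applies. $\square$

## 5. Lower bounds for special trucks

We now show that the distinction between one-way and two-way service is necessary. In a binary constraint satisfaction problem (2-CSP), each vertex of a graph $G$ must receive a value from an alphabet $\Sigma$, and each edge specifies the allowed pairs of values at its ends. We use the following result of Marx [21], in the form given in [22, Theorem 1.4]. ETH denotes the Exponential Time Hypothesis [23].

**Theorem 5 ([21, 22]).** *Assuming ETH, 2-CSP on 3-regular bipartite graphs with $k$ edges cannot be solved in time $F(k)|\Sigma|^{o(k/\log k)}$ for any computable function $F$.*

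We may assume that $G$ is connected, because its components can be solved separately.

The problem on connected 3-regular bipartite graphs is also W[1]-hard in the number of edges. To see this, start from Multicolored Clique with $h\ge3$ colors [1]. Represent color $i$ by a cycle of equality constraints on the vertices $(i,j,0)$ and $(i,j,1)$, for $j\ne i$, arranged so that the last coordinate alternates. For every ordered pair $(i,j)$, join $(i,j,0)$ to $(j,i,1)$ by a constraint requiring adjacent vertices of colors $i$ and $j$.

**Theorem 6.** *The decision version of (1)–(5) is W[1]-hard in $k$, even if all of the following hold:*

- *the $k$ special trucks are identical, with $a_\kappa=b_\kappa=2$;*
- *all demands are one and there are no handling costs;*
- *all trucks pay the same symmetric metric, whose nonzero values are $3$, $4$ and $6$.*

*Assuming ETH, these instances cannot be solved in time $F(k)(n+m)^{o(k/\log k)}$ for any computable function $F$.*

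*Proof.* Take a 2-CSP instance on a connected 3-regular bipartite graph $G$ with sides $V_1$ and $V_2$, each of size $k$. Choose a perfect matching $\mathcal M$ of $G$. The other edges form disjoint cycles, which we orient. Let $u^+$ be the successor of $u$, and let $e(u)$ be the edge of $\mathcal M$ containing $u$.

For each vertex $u$ and value $a\in\Sigma$, create an importer $i(u,a)$ and an exporter $l(u,a)$, both with demand one. We call them *twins* and say that they lie over $u$. Thus $n=m=2k|\Sigma|$. There are $k$ two-container trucks and $q=n-2k$ standard trucks.

The following pairs are *short*, provided that the values $a$ and $b$ are allowed on the corresponding edge of $G$:

- $i(u^+,b)$ and $i(u,a)$, for $u\in V_1$;
- $i(u,a)$ and $l(v,b)$, for $uv\in\mathcal M$ with $u\in V_1$;
- $l(v,a)$ and $l(v^+,b)$, for $v\in V_2$.

Short pairs have distance $3$, twins have distance $4$, and all other pairs of distinct customers have distance $6$. The port is at distance $3$ from every customer. The triangle inequality holds because any two nonzero distances sum to at least $6$. We claim that a plan of cost at most $10q+15k$ exists if and only if the 2-CSP instance is satisfiable.

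*A lower bound on the cost.* The fleet has capacity exactly $n$ in each direction, so every truck is full in both directions. The arcs incident with the port cost $6(q+k)$ in total.

Let $\chi$ be one on customers lying over $V_1$ and zero on the others. Add to the cost of each route the values $\chi(i)$ of its importers, and subtract the values $\chi(l)$ of its exporters. The total cost is unchanged, because twins cancel.

Write $c$ for the distance. Apart from the port arcs, a standard route now costs $c(i,l)+\chi(i)-\chi(l)$. This is $4$ for twins and for short pairs, and at least $5$ otherwise. A two-container route $(p,i_1,i_2,l_1,l_2,p)$ now costs

$$\big[c(i_1,i_2)+\chi(i_1)+\chi(i_2)\big]+c(i_2,l_1)+\big[c(l_1,l_2)-\chi(l_1)-\chi(l_2)\big].$$

The three terms are at least $4$, $3$ and $2$, respectively, with equality exactly for short pairs. Hence every plan costs at least $6(q+k)+4q+9k=10q+15k$.

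*From a satisfying assignment to a plan.* Let $u\mapsto a_u$ satisfy all constraints. For each $uv\in\mathcal M$ with $u\in V_1$, send a two-container truck through

$$i(u^+,a_{u^+}),\quad i(u,a_u),\quad l(v,a_v),\quad l(v^+,a_{v^+}).$$

These trucks serve exactly the twins with the chosen values. Serve every other pair of twins by a standard truck. The resulting plan attains the bound.

*From a plan to a satisfying assignment.* Suppose that a plan attains the bound. Every two-container truck uses three short pairs. It therefore visits customers over $u^+,u,v,v^+$, in this order, for some $uv\in\mathcal M$ with $u\in V_1$. In particular, it serves one importer and one exporter over $V_1$.

It follows that the standard trucks serve equally many importers and exporters over $V_1$. Each of them serves either twins or a short pair, and a short pair has its importer over $V_1$ and its exporter over $V_2$. So all standard trucks serve twins. The customers served by two-container trucks thus also form pairs of twins.

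For $e\in\mathcal M$, let $y_e$ be the number of two-container trucks whose middle pair lies over $e$. Fix any vertex $u$. The numbers of importers and of exporters over $u^+$ served by these trucks are $y_{e(u)}$ and $y_{e(u^+)}$, in some order. Hence $y_{e(u)}=y_{e(u^+)}$.

Since $G$ is connected, all $y_e$ are equal. Their sum is $k=|\mathcal M|$, so each is one. The two-container trucks therefore serve exactly one pair of twins over each vertex, and this pair defines its value. Their $3k$ short pairs lie over the $3k$ distinct edges of $G$, so all constraints are satisfied.

This proves the claim. The construction takes polynomial time, so both assertions follow. $\square$

In these instances $A=B=2k$. Thus, under ETH, the exponent $\min\{A,B\}$ in Theorem 4 cannot be improved by more than a logarithmic factor.

The factor $2^{O(A)}$ is also optimal under ETH. With $B=0$, no standard trucks, unit demands and one truck of capacity $A=n$, the problem contains the Hamiltonian cycle problem on $n+1$ vertices. That problem has no $2^{o(n)}$-time algorithm under ETH [23]. Since all the reductions are deterministic, these lower bounds also hold for bounded-error algorithms under the randomized versions of the assumptions.

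Finally, one may ask whether Theorem 3 follows from total unimodularity alone. It does not, unless W[1] has randomized fixed-parameter algorithms.

**Proposition 3.** *Let $C$ be a totally unimodular matrix, let $g$ be a 0–1 vector, and let $k$ sets of rows of $C$ be given. It is W[1]-hard in $k$ to choose one row from each set so as to minimize $\min\{g^\top y: Cy\ge\delta,\ y\ge0\}$, where $\delta$ is the sum of the unit vectors of the chosen rows.*

*Proof.* Take an instance of Multicolored Clique with $h$ colors. Introduce a variable $y_v$ for each vertex and a variable $y_e$ for each edge. Use one row $y_v-y_e$ for each incidence $v\in e$, and one row $y_e$ for each edge. Each row has at most one entry $1$ and at most one entry $-1$, so the matrix is totally unimodular.

For each pair of colors, form the set of rows $y_e$ of the edges joining these colors. Let the objective be $\sum_vy_v$. Its optimal value is the number of endpoints of the $\binom h2$ chosen edges. This number is $h$ exactly when the chosen edges form a multicolored clique. $\square$

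## 6. Conclusion

We studied how a few special trucks affect a drayage problem that is otherwise a network flow problem. If they serve only importers or only exporters, a randomized algorithm solves the problem with a number of operations that is single-exponential in their total capacity and otherwise strongly polynomial. If two-container trucks serve both kinds of customers, the problem is W[1]-hard in their number. In general, the exponent of our algorithm is the smaller of the two total capacities, and under ETH this is optimal up to a logarithmic factor.

The algorithm can also be used within a heuristic for two-way fleets. One may select a few large trucks, keep their export visits and the routes of the other large trucks, and reoptimize their deliveries together with the whole standard fleet. Proposition 1 and Theorem 3 search this neighborhood exactly in randomized fixed-parameter time. The polynomial factors in our analysis are large, and we have not tested the method computationally.

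Two questions remain. The first is whether Theorem 3 can be derandomized. The second concerns special one-container trucks that serve both an importer and an exporter, with binary-encoded costs. Theorem 4 gives exponent $k$ for them, while Theorem 6 requires two containers, so our results do not decide whether this case is fixed-parameter tractable.
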